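# SHORT PROOFS OF LOCAL CONVERGENCE FOR THE CONSTRAINED AND PROJECTED GAUSS–NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give short elementary proofs of the two principal theorems of Izmailov and Solodov on Gauss–Newton methods for a smooth equation over a closed convex set. The first is local superlinear convergence of the constrained method to a semistable solution, with Q-order $1+\tau$ if the derivative is Hölder-continuous with exponent $\tau$. Our proof shows that their hemistability assumption is redundant, and that any solution of the subproblem can be used. The second is local R-linear convergence of the projected method under full row rank of the Jacobian and a constrained error bound. Our proof keeps the error bound, needs only locally constant rank on the constraint set, and also gives a Q-linear rate.

**Key words:** constrained equation; Gauss–Newton method; semistability; error bound; superlinear convergence; linear convergence.

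**AMS subject classifications.** 65J15, 49M15.

## 1 Introduction

The problem of interest is to find $u$ such that

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

for a smooth mapping $\Phi:\mathbb R^p\to\mathbb R^q$ and a nonempty closed convex set $P\subset\mathbb R^p$. We write $U$ for its solution set. From an iterate $u\in P$, the *constrained Gauss–Newton method* moves to $u+v$, where $v$ solves

$$\text{minimize}\quad \frac12\|\Phi(u)+\Phi'(u)v\|^2\quad\text{subject to}\quad u+v\in P. \tag{1.2}$$

The *projected Gauss–Newton method* drops the constraint in (1.2), takes the minimal-norm minimizer $v(u)$, and moves to

$$\Psi(u)=\pi_P(u+v(u)). \tag{1.3}$$

Izmailov and Solodov [12] prove one principal theorem for each method. For the constrained method with minimal-norm steps and a Hölder-continuous derivative, [12, Theorem 4.1] gives local superlinear convergence to a solution that is both semistable and hemistable. The proof treats the new iterate as a solution of a perturbed variational inequality and estimates the perturbation. It then uses a characterization of semistability and the abstract convergence framework of [11].

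For the projected method, [12, Theorem 5.1] gives local R-linear convergence under full row rank of the Jacobian and a constrained error bound. The proof builds two auxiliary orthogonal vectors approximating the step and the new error, and obtains a contraction by contradiction. It ends with an induction and a Cauchy-sequence estimate modeled on [3].

Our purpose is to prove both theorems directly, with no additional assumptions. In each case we write the step in terms of the error of the linearization at a solution. For the constrained method, it then suffices to compare the value of the subproblem at its minimizer with its value at that solution. For the projected method, it suffices to apply the Pythagorean theorem once and observe that certain balls are nested. Beyond linear algebra and nonexpansiveness of $\pi_P$, the only substantial tool is the mean-value inequality. No result of [11] or [12] enters the proofs.

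The underlying ideas have a long history. Deducing fast convergence from sharp growth of the model is the strong uniqueness argument of Cromme [8], Jittorntrum and Osborne [13], and Womersley [14]; see also [7]. What we add is that semistability gives this growth on all of $P$, which also settles solvability of the subproblems.

Our one-step estimate for the projected method is a perturbed Fejér inequality, of the kind used for projection algorithms in [1]. Its closest relative is the estimate for the Polyak step on sharp weakly convex functions in [9, Theorem 3.1]; for $q=1$, (1.3) is that step for $|\Phi|$. Pseudoinverse steps under constant rank go back to Ben-Israel [4], and nested balls are a standard majorization device. Drusvyatskiy and Lewis [10] obtain linear convergence of (1.3), also for nonconvex $P$, by viewing it as inexact alternating projections. They assume $C^2$ smoothness, full row rank, and a transversality-type condition. R-linear convergence of the related projected Levenberg–Marquardt method under error bounds is proved in [2, 3].

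Section 2 collects the assumptions and the linearization estimate. Sections 3 and 4 treat the constrained and the projected method, respectively, and are independent of each other.

Vector norms are Euclidean, matrix norms are the induced ones, and $B(u,\delta)$ is the closed ball with center $u$ and radius $\delta$. The symbols $\pi_P$, $N_P$ and $T_P$ denote the metric projection, normal cone and tangent cone for $P$. We abbreviate $d(u)=\operatorname{dist}(u,U)$. Convergence of $\{u^k\}$ to $u^*$ is Q-linear if $\|u^{k+1}-u^*\|\le\sigma\|u^k-u^*\|$ for some $\sigma<1$ and all large $k$; this implies R-linear convergence. It has Q-order $\theta>1$ if $\|u^{k+1}-u^*\|=O(\|u^k-u^*\|^\theta)$.

## 2 Preliminaries

Throughout, we work under the following assumption.

**(A)** *The set $P$ is closed and convex, $\bar u\in U$, the mapping $\Phi$ is differentiable near $\bar u$, and $\Phi'(u)\to\Phi'(\bar u)$ as $u\in P$ tends to $\bar u$.*

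For the order of convergence we also use the Hölder condition with exponent $\tau>0$, which implies the last requirement in (A):

$$\Phi'(u^1)-\Phi'(u^2)=O(\|u^1-u^2\|^\tau)\quad\text{as } u^1,u^2\in P\text{ tend to }\bar u. \tag{2.1}$$

For $u\in P$ and $z\in U$ near $\bar u$, define the linearization error

$$r(u,z)=\Phi(u)-\Phi'(u)(u-z).$$

Since $\Phi(z)=0$, the mean-value inequality gives

$$\|r(u,z)\|\le\sup_{t\in[0,1]}\|\Phi'(z+t(u-z))-\Phi'(u)\|\,\|u-z\|.$$

The segment joining $z$ and $u$ lies in $P$. Hence, by (A),

$$r(u,z)=o(\|u-z\|)\quad\text{as } u\in P\text{ and } z\in U\text{ tend to }\bar u, \tag{2.2}$$

and under (2.1) this improves to $r(u,z)=O(\|u-z\|^{1+\tau})$.

The next two notions originate in [6], and are stated in the form used in [12].

**Definition 2.1** The solution $\bar u$ is *semistable* if there is $c>0$ such that $\|u-\bar u\|\le c\|\omega\|$ for all $(u,\omega)$ close enough to $(\bar u,0)$ and satisfying

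$$(\Phi'(u))^\top\Phi(u)+N_P(u)\ni\omega. \tag{2.3}$$

It is *hemistable* if, for $u\in P$ near $\bar u$, problem (1.2) has a solution that tends to $0$ as $u\to\bar u$.

Finally, recall three properties of the Moore–Penrose inverse $J^\dagger$ of a matrix $J$ (see [5]):

- The vector $J^\dagger b$ is the unique minimal-norm minimizer of $\|Jv-b\|$. In particular, $v(u)=-(\Phi'(u))^\dagger\Phi(u)$ in (1.3).
- The matrix $\Pi=J^\dagger J$ is the orthogonal projector onto $(\ker J)^\perp$, so that $J\Pi=J$.
- The norm $\|J^\dagger\|$ is the reciprocal of the least positive singular value of $J$, and $J^\dagger=0$ if $J=0$.

## 3 Constrained Gauss–Newton method

The following statement contains [12, Theorem 4.1].

**Theorem 3.1** *Let* (A) *hold, and let $\bar u$ be semistable.*

*Then, for every $u^0\in P$ close enough to $\bar u$, there is a sequence $\{u^k\}$ in which each step $u^{k+1}-u^k$ solves* (1.2) *with $u=u^k$. Exactly one such sequence uses minimal-norm solutions at all steps. Every such sequence, whichever solutions it uses, converges to $\bar u$ superlinearly. Under* (2.1) *the Q-order is $1+\tau$; in particular, the rate is quadratic if $\Phi'$ is Lipschitz-continuous on $P$ near $\bar u$.*

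**Proof.** Set $\bar J=\Phi'(\bar u)$, and fix $h\in P-\bar u$. For small $t>0$, the point $\bar u+th$ lies in $P$. Since the normal cone there contains $0$, this point solves (2.3) with

$$\omega=\omega(t)=(\Phi'(\bar u+th))^\top\Phi(\bar u+th).$$

By (A), $\omega(t)/t\to\bar J^\top\bar Jh$ as $t\to0+$. Semistability gives $t\|h\|\le c\|\omega(t)\|$ for small $t$, and therefore $\|h\|\le c\|\bar J^\top\|\,\|\bar Jh\|$. Thus there is $\mu>0$ such that

$$\|\bar Jh\|\ge2\mu\|h\|\quad\forall\,h\in P-\bar u. \tag{3.1}$$

Take $u\in P$ so close to $\bar u$ that $J=\Phi'(u)$ satisfies $\|J-\bar J\|\le\mu$. Then $\|Jh\|\ge\mu\|h\|$ on $P-\bar u$. In the variable $h=u+v-\bar u$, and with $r=r(u,\bar u)$, problem (1.2) reads

$$\text{minimize}\quad\frac12\|r+Jh\|^2\quad\text{subject to}\quad h\in P-\bar u. \tag{3.2}$$

The objective is convex and coercive on the closed convex feasible set. Hence the solution set of (1.2) is nonempty, closed and convex, and so has a unique element of minimal norm.

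Since $h=0$ is feasible in (3.2), any solution $h$ satisfies $\|r+Jh\|\le\|r\|$, and so $\mu\|h\|\le\|Jh\|\le2\|r\|$. In other words, every solution $v$ of (1.2) satisfies

$$\|u+v-\bar u\|\le\frac2\mu\,\|r(u,\bar u)\|. \tag{3.3}$$

By (2.2), the right-hand side is $o(\|u-\bar u\|)$. In a small ball around $\bar u$, each step therefore at least halves the distance to $\bar u$. The iterates stay in that ball and converge to $\bar u$ superlinearly. Under (2.1), the right-hand side of (3.3) is $O(\|u-\bar u\|^{1+\tau})$, which gives the stated order. ∎

Estimate (3.3) also shows that all solutions of (1.2) tend to $0$ as $u\in P$ tends to $\bar u$. Under (A), therefore, semistability implies hemistability.

**Remark 3.1** Semistability was used only to obtain (3.1). That inequality also follows from

$$\ker\Phi'(\bar u)\cap T_P(\bar u)=\{0\},$$

because $P-\bar u\subset T_P(\bar u)$ and the unit vectors of $T_P(\bar u)$ form a compact set. This proves [12, Corollaries 4.1 and 4.2], the latter without its requirement that $P$ be polyhedral.

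**Remark 3.2** Inexact steps are handled by the same comparison. Assume (2.1), and subtract $\langle s,v\rangle$ from the objective in (1.2), where $s=O(\|\Phi(u)\|^{1+\tau})$. The objective remains convex and coercive on the feasible set. Comparing a minimizer $h$ with $0$ gives

$$\frac12\|Jh\|^2\le-\langle r,Jh\rangle+\langle s,h\rangle\le\Big(\|r\|+\frac{\|s\|}{\mu}\Big)\|Jh\|.$$

Hence (3.3) holds with $\|r\|+\|s\|/\mu=O(\|u-\bar u\|^{1+\tau})$ in place of $\|r\|$. This proves [12, Theorem 4.2].

## 4 Projected Gauss–Newton method

Solutions may now be nonisolated. We assume the constrained error bound

$$d(u)=O(\|\Phi(u)\|)\quad\text{as } u\in P\text{ tends to }\bar u, \tag{4.1}$$

and the rank condition

$$\operatorname{rank}\Phi'(u)=\operatorname{rank}\Phi'(\bar u)\quad\text{for all } u\in P\text{ near }\bar u. \tag{4.2}$$

Under (A), the hypothesis $\operatorname{rank}\Phi'(\bar u)=q$ of [12] implies (4.2). Since singular values depend continuously on the matrix, (A) and (4.2) ensure that $(\Phi'(u))^\dagger$ is bounded for $u\in P$ near $\bar u$.

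**Lemma 4.1** *Let* (A), (4.1) *and* (4.2) *hold.*

*Then there is $\gamma\in(0,1)$ such that, as $u\in P$ and $z\in U$ tend to $\bar u$,*

$$\|\Psi(u)-z\|^2\le\|u-z\|^2-\gamma^2d(u)^2+o(\|u-z\|^2). \tag{4.3}$$

**Proof.** Write $J=\Phi'(u)$, $\Pi=J^\dagger J$ and $h=u-z$. By (2.2), $\Phi(u)=Jh+o(\|h\|)$. As $J^\dagger$ is bounded,

$$u+v(u)-z=h-J^\dagger\Phi(u)=h-\Pi h+o(\|h\|).$$

Since $\pi_P$ is nonexpansive and fixes $z$, the Pythagorean theorem yields

$$\|\Psi(u)-z\|^2\le\|h\|^2-\|\Pi h\|^2+o(\|h\|^2).$$

On the other hand, $\Phi(u)=J\Pi h+o(\|h\|)$ with $J$ bounded. So (4.1) gives

$$\gamma d(u)\le\|\Pi h\|+o(\|h\|)$$

for some fixed $\gamma\in(0,1)$. Squaring this inequality and adding it to the previous one, we obtain (4.3). ∎

The next statement contains [12, Theorem 5.1].

**Theorem 4.1** *Let* (A), (4.1) *and* (4.2) *hold.*

*Then, for any $\delta>0$ and every $u^0\in P$ close enough to $\bar u$, the iteration $u^{k+1}=\Psi(u^k)$ defines a unique sequence. This sequence stays in $B(\bar u,\delta)$ and converges to some $u^*\in U$. The rate is R-linear and, moreover, Q-linear.*

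**Proof.** With $\gamma$ from Lemma 4.1, set

$$\rho=\sqrt{1-\gamma^2/2},\qquad K=\frac2{1-\rho},\qquad\varepsilon=\frac{\gamma^2}{2K^2}.$$

It is enough to consider small $\delta$. We may thus assume that $\Phi$ is differentiable on $B(\bar u,2\delta)$ and that

$$\|\Psi(u)-z\|^2\le(1+\varepsilon)\|u-z\|^2-\gamma^2d(u)^2 \tag{4.4}$$

for all $u\in P\cap B(\bar u,\delta)$ and $z\in U\cap B(\bar u,2\delta)$.

For such $u$ we have $d(u)\le\delta$, so the distance $d(u)$ is attained at a point $z$ of the compact set $U\cap B(\bar u,2\delta)$. With this $z$, and since $\varepsilon\le\gamma^2/2$, (4.4) gives $\|\Psi(u)-z\|\le\rho\,d(u)$. Consequently,

$$d(\Psi(u))\le\rho\,d(u),\qquad\|\Psi(u)-u\|\le2d(u).$$

As $2+K\rho=K$, it follows that

$$B\big(\Psi(u),K\,d(\Psi(u))\big)\subset B\big(u,K\,d(u)\big). \tag{4.5}$$

Let $\|u^0-\bar u\|\le\delta/(1+K)$, so that $B(u^0,K\,d(u^0))\subset B(\bar u,\delta)$. By (4.5) and induction, all iterates are defined, and the balls $B(u^k,K\,d(u^k))$ are nested inside $B(\bar u,\delta)$. These compact balls have a common point $u^*$, for which

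$$\|u^k-u^*\|\le K\,d(u^k)\le K\rho^kd(u^0)\quad\forall\,k. \tag{4.6}$$

Thus $\{u^k\}$ converges to $u^*$ R-linearly. Also $u^*\in P\cap B(\bar u,\delta)$ and $d(u^*)=0$. This distance is attained, so $u^*\in U$.

Finally, apply (4.4) with $u=u^k$ and $z=u^*$, and use the first inequality in (4.6):

$$\|u^{k+1}-u^*\|^2\le\Big(1+\varepsilon-\frac{\gamma^2}{K^2}\Big)\|u^k-u^*\|^2=(1-\varepsilon)\|u^k-u^*\|^2.$$

This is the Q-linear rate. ∎

**Remark 4.1** The proof of [12, Lemma 5.1] expands $\Phi$ along segments ending at $u+v(u)$, a point that can lie outside $P$. The argument above evaluates $\Phi$ and $\Phi'$ only on $P$, which is why continuity of the derivative relative to $P$ is enough.

**Remark 4.2** By [12, Example 5.1], the rate in Theorem 4.1 need not be superlinear. The rank condition cannot simply be omitted either. Take $P=\mathbb R^2$, $\bar u=0$ and $\Phi(u)=(u_1,\,u_1^2(1+u_2))$. Then $d(u)=|u_1|$, so (A) and (4.1) hold. However, $\Psi((t,0))=(0,1)$ for every $t\ne0$, so the iterates leave small neighborhoods of $\bar u$.
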